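# Stateless Second-Order Diffusion with Rounding Deviation Independent of the Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study diffusion load balancing with indivisible tokens on a network with $n$ nodes, maximum degree $d$, spectral gap $\delta$, and processor speeds between $1$ and $s_{\max}$. Second order diffusion converges in time proportional to $1/\sqrt\delta$ rather than $1/\delta$, but it amplifies rounding errors. Akbari, Berenbrink, Elsässer, and Kaaser bounded the deviation between its randomized and continuous versions by $O(d\log(2s_{\max})\sqrt{\log n}/\delta^{3/4})$.

We give a modified second order scheme with the same asymptotic convergence bound whose deviation can be bounded without reference to $\delta$. It uses only the current loads, the previous integer flows, the global clock, and fresh random bits. In any given round, with high probability, the deviation is $O(d\sqrt{\log n})$ on homogeneous networks, and $O(d+\sqrt{d\log n})$ if the graph is also regular with the usual edge parameters. At a node of speed $s_k$ in a heterogeneous network it is $O(d\sqrt{s_ks_{\max}\log n})$, and the earlier bound holds as well.

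As in the earlier work, loads may become negative. We give a sufficient condition, also free of $\delta$, that prevents this with high probability for polynomially many rounds. Finally, on homogeneous networks, $O(d^6\log^{7/2}n)$ further rounds of random matchings reduce the discrepancy to at most $2$ with high probability.

## I. Introduction

A parallel computation finishes only when its slowest processor does, so work has to be spread in proportion to processor speeds. In neighborhood load balancing, the processors are the nodes of a graph and the work consists of identical tokens. Tokens move along edges in synchronous rounds, which are counted by a global clock.

Diffusion algorithms use all edges in every round. The *first order scheme* (FOS) sends an amount proportional to the load difference across an edge. The *second order scheme* (SOS) adds a fraction of the previous flow [13]. If load is divisible, this momentum improves the dependence of the running time on the spectral gap $\delta$ from $1/\delta$ to $1/\sqrt\delta$.

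With indivisible tokens the flows must be rounded. The effect is measured by the *deviation*, the largest difference at any node between the discrete process and the continuous one [16]. For FOS on homogeneous networks, randomized rounding gives a deviation independent of $\delta$ [17], [18]. For SOS, the bound of Akbari et al. [1] contains a factor $\delta^{-3/4}$, which is large on exactly those networks where acceleration is useful. The factor disappears if the nodes simulate the continuous process and record cumulative flows [2], but the algorithm is then no longer stateless.

We show that a stateless scheme can have both the accelerated running time and a deviation bound free of $\delta$. To achieve this we change the momentum rule as well as the rounding, so our theorems concern a new scheme and not SOS itself. In our scheme every edge repeats its previous flow in full, which needs no rounding. A first order correction is added, and it is rounded at the nodes instead of at the edges. At prescribed rounds the momentum is dropped. We also bound the negative load of this scheme. For homogeneous networks we then analyze a switch to first order balancing, a strategy that [1] explored by simulation.

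## II. Models and Results

Let $G=(V,E)$ be a connected graph with $V=\{1,\dots,n\}$, $n\ge2$, and maximum degree $d$. Node $i$ has neighborhood $N(i)$ and speed $s_i\ge1$. We put $S=\operatorname{diag}(s_1,\dots,s_n)$ and call the network *homogeneous* if $S=I$. The $k$-th unit vector is $e_k$, and $\|\cdot\|$ is the Euclidean norm.

The load vector at the start of round $t\ge0$ is $x(t)$, and $x(0)$ is integral. The flow from $i$ to $j$ in round $t$ is $y_{i,j}(t)=-y_{j,i}(t)$, so that $x_i(t+1)=x_i(t)-\sum_{j\in N(i)}y_{i,j}(t)$. The balanced vector $\bar x$ is proportional to the speeds and has the same total load as $x(0)$. Let $K\ge1$ be an upper bound on $\|x(0)-\bar x\|_\infty$. In a homogeneous network, the *discrepancy* is the maximum load minus the minimum load.

As in [1], loads may become negative. We call a scheme *stateless* if the flow over an edge depends only on the current loads of its endpoints, their flows in the preceding round, the clock, and fresh random bits. This is the notion of [1], with the use of the clock made explicit. A bound holds *w.h.p.* if, for every constant $\kappa>0$, it holds with probability at least $1-n^{-\kappa}$, with hidden constants depending only on $\kappa$.

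*a) First Order Diffusion:* Fix edge parameters $\alpha_{i,j}=\alpha_{j,i}>0$ with $\sum_{j\in N(i)}\alpha_{i,j}\le1$. On regular graphs the usual choice is $1/(d+1)$. Let $L$ be the Laplacian with these weights. FOS sends $\alpha_{i,j}(x_i/s_i-x_j/s_j)$ from $i$ to $j$, so its diffusion matrix is $M=I-LS^{-1}$. Let $\lambda<1$ be the second largest absolute value of an eigenvalue of $M$, and put $\delta=1-\lambda$.

On homogeneous networks FOS balances in $O(\log(Kn)/\delta)$ rounds. Rabani et al. [16] expressed its deviation as a weighted sum of rounding errors, and Berenbrink et al. [4] analyzed such sums with martingales. Sauerwald and Sun [17] and Shiraga [18] obtained discrepancy $O(\sqrt{d\log n})$ for randomized first order schemes. With random matchings, Berenbrink et al. [5] reach discrepancy $3$, again in time proportional to the inverse spectral gap.

*b) Second Order Diffusion:* SOS follows the recurrence $x(t+1)=\beta Mx(t)+(1-\beta)x(t-1)$. For optimal $\beta$ it balances in $O(\log(Kns_{\max})/\sqrt\delta)$ rounds [13], [7]. The flow imitation method of [2] applies to SOS. Given enough initial load, it achieves $O(d)$ deterministically and $O(\sqrt{d\log n})$ with randomization, but it is not stateless.

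*c) Heterogeneous Networks:* Elsässer et al. [8] bounded the Euclidean distance between discrete and continuous SOS by $O(d\sqrt{ns_{\max}}/\delta)$. The result closest to ours is [1, Theorem 9]. It states that in any given round the deviation of randomized SOS is, with probability $1-n^{-\Omega(1)}$,
$$O\!\left(\frac{d\,\log(2s_{\max})\sqrt{\log n}}{\delta^{3/4}}\right).\tag{1}$$
We write $\log(2s_{\max})$ in order to include the homogeneous case.

*d) Related Techniques:* Applying a Laplacian to rounded node values is an idea from first order quantized consensus, due to Frasca et al. [9]. Randomized quantizers were studied in [3], [6]. Evaluating the correction at an extrapolated point comes from Nesterov's method [14], and restarting momentum is a standard device [15]. Wang and Wibisono [20] and Wang [19] accelerate frictionless dynamics by varying the time between restarts, which leads to products of cosines as in Lemma 1 below. Our contribution is to combine these ideas so that the momentum stays integral and rounding errors do not accumulate.

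### A. New Results

*Result I.* We define a stateless *restarted second order scheme* (RSOS). Its continuous version balances in $O(\log(Kns_{\max})/\sqrt\delta)$ rounds. In any given round, its deviation at node $k$ is w.h.p.
$$O\!\left(d\sqrt{\min\{s_k,\delta^{-1}\}\cdot\min\{s_{\max},\delta^{-1/2}\}\cdot\log n}\right).$$
For bounded speeds this removes the whole factor $\delta^{-3/4}$ from (1), and for arbitrary speeds it is never worse than (1). On the homogeneous two-dimensional torus, for example, $O(n^{3/4}\sqrt{\log n})$ becomes $O(\sqrt{\log n})$.

We prove two refinements. On homogeneous regular networks with $\alpha_{i,j}\le1/d$, the deviation is $O(d+\sqrt{d\log n})$. For arbitrary speeds, at the end of each period of the scheme, the deviation of the load per unit of speed is $O(d^{5/4}\sqrt{\log(2s_{\max})\log n})$.

*Result II.* We bound the negative load of RSOS without any dependence on $\delta$. On homogeneous networks, an average load of $2\sqrt nK+O(d\sqrt{d+\log n})$ w.h.p. prevents negative load for polynomially many rounds. The corresponding bound for SOS in [1] is $O((\sqrt nK+d^2)/\sqrt\delta)$.

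*Result III.* On homogeneous networks, RSOS followed by random matchings w.h.p. reaches discrepancy at most $2$ in
$$O\!\left(\log(Kn)/\sqrt\delta+d^6\log^{7/2}n\right)$$
rounds. On the two-dimensional torus this is $O(\sqrt n\log(Kn))$, whereas the bound of [5] for discrepancy $3$ is $O(n\log(Kn))$. Because of the additive term, the running time is an improvement only when $1/\delta$ is large compared with $d$ and $\log n$.

## III. General Framework for Restarted Schemes

This section defines RSOS, expresses its deviation through the rounding errors, and derives a tail bound.

### A. The Continuous and the Discrete Process

Give each edge the integer weight $w_{i,j}=\lceil d\alpha_{i,j}\rceil\ge1$. Then $\sum_{j\in N(i)}w_{i,j}\le2d$. Let $W$ be the Laplacian with these weights, and put $H=W/(4d)$ and $A=HS^{-1}$. We have
$$\tfrac14L\preceq H\preceq I,\qquad H_{k,k}\le\tfrac12,\qquad f^THf\ge\frac1{4d}\sum_{\{i,j\}\in E}(f_i-f_j)^2.\tag{2}$$
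Choose a basis $v_1,\dots,v_n$, orthonormal for the inner product $f^TSg$, such that $Hv_j=\mu_jSv_j$ and $v_1$ is constant. By (2), $S\succeq I$, and the Courant–Fischer theorem,
$$\mu_1=0,\qquad \delta/4\le\mu_j\le1\quad(j\ge2).$$
Note that $A^Tv_j=\mu_jv_j$ and $ASv_j=\mu_jSv_j$.

Let $B$ be the smallest power of two with $B\ge4/\sqrt\delta$. The nodes know $d$ and $B$, just as they know $\beta$ in SOS. Time is divided into *epochs* of $B-1$ rounds. Each epoch consists of *phases* of lengths $B/2,B/4,\dots,2,1$, in this order. Set $\rho_t=0$ if round $t$ is the first of a phase, and $\rho_t=1$ otherwise.

**Definition 1 (RSOS).** In round $t$, node $i$ computes
$$u_i(t)=\frac1{4ds_i}\Big(x_i(t)-\rho_t\sum_{j\in N(i)}y_{i,j}(t-1)\Big),$$
and the flows are
$$y_{i,j}(t)=\rho_t\,y_{i,j}(t-1)+w_{i,j}\big(u_i(t)-u_j(t)\big).$$

**The Randomized Rounding Algorithm.** The discrete process has loads $X(t)$ and flows $Y(t)$, with $X(0)=x(0)$. Node $i$ computes $u_i(t)$ from its discrete load and flows. Independently of the other nodes, it rounds this value to $U_i(t)\in\{\lfloor u_i(t)\rfloor,\lceil u_i(t)\rceil\}$ so that the expectation is $u_i(t)$. It uses this one value on all of its edges:
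$$Y_{i,j}(t)=\rho_t\,Y_{i,j}(t-1)+w_{i,j}\big(U_i(t)-U_j(t)\big).$$
These flows are integral and antisymmetric, and the process is stateless.

Let $\varepsilon_i(t)=U_i(t)-u_i(t)$ be the rounding error. Summing the flows at each node gives
$$X(t+1)=(I-A)\Big(X(t)+\rho_t\big(X(t)-X(t-1)\big)\Big)-W\varepsilon(t).\tag{3}$$
The continuous loads satisfy (3) with $\varepsilon=0$.

### B. Deviation between Continuous and Discrete RSOS

Let $p_r$ and $q_r$ be the polynomials in $\mu$ that obey the recurrence $f_{r+1}=(1-\mu)(2f_r-f_{r-1})$, with initial values $p_{-1}=p_0=1$ and $q_{-1}=0$, $q_0=1$.

**Lemma 1.** *Let $\mu=\sin^2\theta$ with $0<\theta\le\pi/2$, and let $r\ge0$.*

1. *$p_r=\cos^r\theta\,\cos(r\theta)$ and $q_r=\cos^r\theta\,\sin((r+1)\theta)/\sin\theta$.*
2. *$p_{r+1}-p_r=-\mu q_r$ and $q_{r+1}-q_r=\cos^r\theta\,\cos((r+2)\theta)$.*
3. *If $\ell$ is a power of two, then $|p_1p_2p_4\cdots p_{\ell/2}|\le\min\{1,1/(\ell\sqrt\mu)\}$. For $\ell=B$ and $\mu\ge\delta/4$ this is at most $1/2$.*

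*Proof.* The characteristic roots of the recurrence are $\cos\theta\,e^{\pm\mathrm i\theta}$. Hence the expressions in statement 1 satisfy it, and they are correct for $r=0$ and $r=1$. Statement 2 follows from the identities
$$\cos(r\theta)=\cos((r+1)\theta)\cos\theta+\sin((r+1)\theta)\sin\theta,$$
$$\sin((r+1)\theta)=\sin((r+2)\theta)\cos\theta-\cos((r+2)\theta)\sin\theta.$$
For statement 3, the double angle formula gives
$$\cos\theta\,\cos2\theta\,\cos4\theta\cdots\cos(\ell\theta/2)=\frac{\sin(\ell\theta)}{\ell\sin\theta},$$
where the product is empty for $\ell=1$. ∎

**Definition 2 (Contributions).** Cut the rounds $0,\dots,t-1$ at the phase boundaries. Let $F_t$ be the product of the polynomials $p_\ell$ over the lengths $\ell$ of the pieces.

For $0\le m<t$, consider the $m$ rounds $t-m,\dots,t-1$. Suppose that $r\ge0$ of them lie in the phase of round $t-1-m$, and that the others form pieces of lengths $\ell_1,\dots,\ell_h$. We define
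$$Q_{t,m}=q_r\,p_{\ell_1}\cdots p_{\ell_h},\qquad\text{where } r+\ell_1+\dots+\ell_h=m.$$

**Lemma 2.** *For every $t\ge0$ we have $x(t)=F_t(A)x(0)$ and*
$$X(t)-x(t)=-\sum_{m=0}^{t-1}Q_{t,m}(A)\,W\varepsilon(t-1-m).$$

*Proof.* Equation (3) is linear in the initial vector and the errors, so we can follow each of them separately. A round with $\rho_t=0$ acts as if the previous vector were equal to the current one. Hence the first $\ell$ rounds of a phase apply $p_\ell(A)$. A vector $g$ added in round $t'$ contributes $0$ at time $t'$ and $g$ at time $t'+1$. After $r$ further rounds of the same phase it therefore contributes $q_r(A)g$. Each later piece of length $\ell$ multiplies this by $p_\ell(A)$. ∎

**Theorem 3.** *Continuous RSOS satisfies*
$$\|S^{-1/2}(x(t)-\bar x)\|\le2^{-\lfloor t/B\rfloor}\sqrt n\,K.$$
*In particular, $\|x(t)-\bar x\|\le1/24$ for all $t\ge T_0$, where*
$$T_0=B\left\lceil\log_2\big(24K\sqrt{ns_{\max}}\big)\right\rceil=O\big(\log(Kns_{\max})/\sqrt\delta\big).$$

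*Proof.* The entries of $x(0)-\bar x$ sum to zero, so
$$x(0)-\bar x=\sum_{j\ge2}\gamma_jSv_j,\qquad\sum_{j\ge2}\gamma_j^2=\|S^{-1/2}(x(0)-\bar x)\|^2\le nK^2.\tag{4}$$
We have $A\bar x=0$ and $F_t(0)=1$. Thus $x(t)-\bar x$ has the coefficients $F_t(\mu_j)\gamma_j$. By Lemma 1, every factor of $F_t(\mu_j)$ has absolute value at most $1$, and each complete epoch contributes at most $1/2$. ∎

### C. Framework for Randomized RSOS

Ordered by round and then by node, the errors $\varepsilon_i(t)$ are martingale differences. Given the past, each lies in an interval of length $1$. For any such sequence $Z_1,Z_2,\dots$ and deterministic coefficients with $\sum_lb_l^2\le\sigma^2$, the Azuma–Hoeffding inequality [12] states that
$$\Pr\Big[\big|\textstyle\sum_lb_lZ_l\big|>\zeta\Big]\le2\exp(-2\zeta^2/\sigma^2).\tag{5}$$
In analogy with the refined local divergence of [4], [1], we define for $a\in\mathbb R^n$ the seminorm
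$$\Upsilon_t(a)=\Big(\sum_{m=0}^{t-1}\|W\,Q_{t,m}(A^T)\,a\|^2\Big)^{1/2}.$$

**Lemma 4.** *Let $a=\sum_jc_jv_j$ be a fixed vector. Then $a^T(X(t)-x(t))$ satisfies the tail bound (5) with $\sigma=\Upsilon_t(a)$. Moreover,*
$$\Upsilon_t(a)^2\le16d^2s_{\max}\sum_{j\ge2}c_j^2\sum_m\mu_j^2\,Q_{t,m}(\mu_j)^2,\tag{6}$$
$$\Upsilon_t(a)^2\le16d^2\sum_{j\ge2}c_j^2\sum_m\mu_j\,Q_{t,m}(\mu_j)^2.\tag{7}$$

*Proof.* By Lemma 2, the coefficient vector of $\varepsilon(t-1-m)$ in $a^T(X(t)-x(t))$ is $-WQ_{t,m}(A^T)a$. It is deterministic, so (5) applies.

For any polynomial $Q$, put $f=Q(A^T)a=\sum_jc_jQ(\mu_j)v_j$. Then
$$\|Wf\|^2\le16d^2s_{\max}\|S^{-1/2}Hf\|^2=16d^2s_{\max}\sum_jc_j^2\mu_j^2Q(\mu_j)^2.\tag{8}$$
Since $H^2\preceq H$, we also have
$$\|Wf\|^2\le16d^2f^THf=16d^2\sum_jc_j^2\mu_jQ(\mu_j)^2.$$
Taking $Q=Q_{t,m}$ and summing over $m$ gives (6) and (7). ∎

## IV. Deviation of Restarted Second Order Processes

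The following theorem is our main result.

**Theorem 5.** *For every network, every initial load vector, and every fixed round $t$, w.h.p. all nodes $k$ satisfy*
$$|X_k(t)-x_k(t)|=O\!\left(d\sqrt{\min\{s_k,\delta^{-1}\}\cdot\min\{s_{\max},\delta^{-1/2}\}\cdot\log n}\right).$$
*On homogeneous networks the deviation is therefore $O(d\sqrt{\log n})$. For $t\ge T_0$ the same bounds hold for $|X_k(t)-\bar x_k|$.*

The proof rests on a cancellation. Rounding errors enter (3) through the Laplacian, so their squared effect on an eigenvector carries a factor $\mu^2$. Momentum amplifies this by at most $1/\mu$, and the effect decays within about $1/\mu$ rounds. The first statement of the next lemma makes this precise.

**Lemma 6.** *The contributions satisfy the following bounds.*

1. *For $0\le\mu\le1$ we have $|\mu Q_{t,m}(\mu)|\le\sqrt\mu\,(1-\mu)^{m/2}$, and hence $\sum_m\mu^2Q_{t,m}(\mu)^2\le1$.*
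2. *For $\delta/4\le\mu\le1$ we have $\sum_m\mu\,Q_{t,m}(\mu)^2\le3B$.*
3. *If in addition $t$ is a multiple of $B-1$, then $\sum_m\mu\,Q_{t,m}(\mu)^2\le6/\sqrt\mu$.*

*Proof.* *Statement 1.* The case $\mu=0$ is trivial. Otherwise Lemma 1 gives
$$\mu Q_{t,m}(\mu)=\sin\theta\,\cos^m\theta\cdot\psi(\theta),\qquad\psi(\theta)=\sin((r+1)\theta)\prod_{i=1}^h\cos(\ell_i\theta).\tag{9}$$
Now use $|\psi|\le1$ and $\sum_{m\ge0}\mu(1-\mu)^m=1$.

*Statement 2.* We have $\mu q_r^2\le1$. If the rounds $t-m,\dots,t-1$ contain exactly $z$ complete epochs, Lemma 1 therefore gives $\mu Q_{t,m}^2\le4^{-z}$. At most $2B$ values of $m$ have $z=0$, and at most $B$ have any given $z\ge1$. The sum is at most $2B+B/3$.

*Statement 3.* Suppose that round $t-1-m$ lies in a phase of length $\ell$. Up to time $t$, this phase is followed by phases of lengths $\ell/2,\dots,1$ and then by some number $z$ of complete epochs. Hence $\mu Q_{t,m}^2\le4^{-z}\min\{1,1/(\ell^2\mu)\}$. Each pair $(z,\ell)$ accounts for at most $\ell$ values of $m$, so the sum is at most
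$$\frac43\sum_{\ell=1,2,4,\dots}\min\Big\{\ell,\frac1{\ell\mu}\Big\}\le\frac43\Big(\frac2{\sqrt\mu}+\frac2{\sqrt\mu}\Big)\le\frac6{\sqrt\mu}.$$
Here we split the sum at $\ell=1/\sqrt\mu$. ∎

*Proof of Theorem 5.* Write $e_k=\sum_jc_jv_j$. Then $\sum_jc_j^2=s_k$ and $\sum_j\mu_jc_j^2=H_{k,k}\le1/2$. As $\mu_j\ge\delta/4$ for $j\ge2$, we get
$$\sum_{j\ge2}c_j^2\le\min\{s_k,2/\delta\}.$$
Combining (6) with Lemma 6(1), and (7) with Lemma 6(2), yields
$$\Upsilon_t(e_k)^2\le16d^2\min\{s_k,2/\delta\}\cdot\min\{s_{\max},3B\}.$$
Recall that $B<8/\sqrt\delta$. Apply Lemma 4 with $\zeta=\Upsilon_t(e_k)\sqrt{\ln(2n^{\kappa+1})/2}$ and take a union bound over $k$. The last claim follows from Theorem 3. ∎

### A. Regular Graphs

On a regular graph, the factor $d$ comes from the rounding errors of the node itself. Their main effect can be bounded deterministically.

**Theorem 7.** *Let the network be homogeneous and $d$-regular, with $\alpha_{i,j}\le1/d$ on all edges. In every fixed round $t$, w.h.p.*
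$$\|X(t)-x(t)\|_\infty=O\big(d+\sqrt{d\log n}\big).$$

*Proof.* All weights $w_{i,j}$ equal $1$. Thus $A=H$ has its spectrum in $[0,1/2]$, and $\|(H-I/4)e_k\|^2=1/(16d)$. Put $g_m(\mu)=\mu Q_{t,m}(\mu)$. By Lemma 2,
$$x_k(t)-X_k(t)=4d\sum_mg_m(\tfrac14)\,\varepsilon_k(t-1-m)+4d\sum_me_k^T\big(g_m(H)-g_m(\tfrac14)I\big)\varepsilon(t-1-m).\tag{10}$$
By Lemma 6(1), the first term has absolute value at most $2d\sum_{m\ge0}(3/4)^{m/2}\le15d$.

For the second term, we claim that there is an absolute constant $C$ with
$$\sum_m\big(g_m(\mu)-g_m(\tfrac14)\big)^2\le C\,(\mu-\tfrac14)^2\qquad\text{for }0\le\mu\le\tfrac12.\tag{11}$$
If $\mu\le1/8$, Lemma 6(1) bounds the left side by $4\le256(\mu-1/4)^2$. On $[1/8,1/2]$ we differentiate (9). Since $|\psi|\le1$, $|\psi'|\le m+1$, and $\sin^2\theta\le\cos\theta$, we get $|\mathrm dg_m/\mathrm d\theta|\le2(m+1)\cos^m\theta$. On this interval we also have $\mathrm d\mu/\mathrm d\theta=\sin2\theta\ge1/2$. Hence
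$$|g_m'(\mu)|\le4(m+1)(7/8)^{m/2}.$$
These bounds are square summable, so (11) follows from the mean value theorem.

By (11) and the spectral theorem, the squared coefficients in the second term of (10) sum to at most
$$16d^2\,C\,\|(H-I/4)e_k\|^2=Cd.$$
Inequality (5) and a union bound over $k$ finish the proof. ∎

The term $d$ is necessary for this process. If every node starts with $2d$ tokens, then $u_i(0)=1/2$ for all $i$, and $|X_k(1)-x_k(1)|$ is binomially distributed with mean $d/2$.

### B. Arbitrary Speeds

Node $k$ needs time $X_k/s_k$ to process its load. At the end of an epoch, the deviation of this quantity depends only logarithmically on the speeds.

**Theorem 8.** *For every network and every fixed multiple $t$ of $B-1$, w.h.p. all nodes $k$ satisfy*
$$\frac{|X_k(t)-x_k(t)|}{s_k}=O\Big(d^{5/4}\sqrt{\log(2s_{\max})\log n}\Big).$$

We use a path argument that is standard in bounds on spectral measures and return probabilities; see, e.g., [11].

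**Lemma 9.** *Let $f\in\mathbb R^n$ have an entry $f_k=h>0$ and an entry that is at most $0$. If at most $r$ entries exceed $h/2$, then $\sum_{\{i,j\}\in E}(f_i-f_j)^2\ge h^2/(4r)$.*

*Proof.* A shortest path from $k$ to the set $\{i:f_i\le h/2\}$ has at most $r$ edges, and $f$ drops by at least $h/2$ along it. Apply the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 8.* We have $e_k/s_k=\sum_jc_jv_j$, where $c_j$ is the $k$-th entry of $v_j$. For $\eta>0$ define
$$\nu=\nu(\eta)=\sum_{j:\,0<\mu_j\le\eta}c_j^2,\qquad f=\sum_{j:\,0<\mu_j\le\eta}c_jv_j.$$
Then $f_k=\nu$, $\|f\|^2\le f^TSf=\nu$, and $\sum_is_if_i=0$. If $\nu>0$, at most $4/\nu$ entries of $f$ exceed $\nu/2$. Lemma 9 and (2) give $\eta\nu\ge f^THf\ge\nu^3/(64d)$. Therefore
$$\nu(\eta)\le8\sqrt{d\eta}.\tag{12}$$

Split $e_k/s_k=a'+a''$, where $a'$ collects the terms with $\mu_j\le1/s_{\max}$. By (6), Lemma 6(3), and (12),
$$\Upsilon_t(a')^2\le96d^2s_{\max}\sum_{0<\mu_j\le1/s_{\max}}c_j^2\sqrt{\mu_j}\le96d^2\sqrt{s_{\max}}\;\nu(1/s_{\max})=O(d^{5/2}).$$
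By (7) and Lemma 6(3),
$$\Upsilon_t(a'')^2\le96d^2\sum_{\mu_j>1/s_{\max}}\frac{c_j^2}{\sqrt{\mu_j}}.$$
Cover $(1/s_{\max},1]$ by $\lceil\log_2s_{\max}\rceil$ intervals of the form $(\eta/2,\eta]$. Each contributes at most $\sqrt{2/\eta}\,\nu(\eta)\le8\sqrt{2d}$ to the last sum. The triangle inequality now gives $\Upsilon_t(e_k/s_k)^2=O(d^{5/2}\log(2s_{\max}))$. The theorem follows from Lemma 4 and a union bound. ∎

## V. Negative Load for RSOS

A node can carry out round $t$ with the tokens it owns if its *transient load* [1],
$$\breve X_i(t)=X_i(t)-\sum_{j\in N(i)}\max\{Y_{i,j}(t),0\},$$
is nonnegative. The flows of RSOS are weighted differences of node values, so they are determined by the change in the loads. This lets us reuse the estimates above.

**Theorem 10.** *In every fixed round $t$, w.h.p. all nodes $i$ satisfy*
$$\breve X_i(t)\ge\bar x_i-2\sqrt{ns_i}\,K-O\Big(d\sqrt{s_{\max}(d+s_i\log n)}\Big).$$

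*Proof.* Let $\Phi$ be the sum of the vectors $U(t')$ over the rounds $t'\le t$ of the current phase. Then $Y_{i,j}(t)=w_{i,j}(\Phi_i-\Phi_j)$ and $W\Phi=X(t)-X(t+1)$.

Fix a node $i$ and a set $J\subseteq N(i)$. Since $G$ is connected, there is a vector $a=\sum_lc_lv_l$ with $Wa=\sum_{j\in J}w_{i,j}(e_i-e_j)$. It satisfies
$$\sum_{j\in J}Y_{i,j}(t)=a^TW\Phi=a^T\big(X(t)-X(t+1)\big).\tag{13}$$
By the Cauchy–Schwarz inequality,
$$a^TWa=\sum_{j\in J}w_{i,j}(a_i-a_j)\le\sqrt{2d\cdot a^TWa}.$$
Hence $\sum_l\mu_lc_l^2=a^THa\le1/2$.

We split (13) into its continuous part and its error part. The polynomial $F_{t+1}-F_t$ is a product of polynomials $p_\ell$ and one factor $p_{r+1}-p_r=-\mu q_r$. Its absolute value is thus at most $\sqrt\mu$. With (4) we obtain
$$|a^T(x(t)-x(t+1))|\le\sum_{l\ge2}\sqrt{\mu_l}\,|c_l\gamma_l|\le\sqrt n\,K.$$

By Lemma 2, the error part of (13) is
$$a^TW\varepsilon(t)+\sum_{m=0}^{t-1}a^T\dot Q_m(A)W\varepsilon(t-1-m),\qquad\dot Q_m=Q_{t+1,m+1}-Q_{t,m}.$$
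If rounds $t-1-m$ and $t$ lie in the same phase, then $\dot Q_m=q_{m+1}-q_m$. Otherwise $\dot Q_m=q_rp_{\ell_1}\cdots p_{\ell_h}(p_{\ell+1}-p_\ell)$, where $\ell\ge0$ and $r+\ell_1+\dots+\ell_h+\ell=m$. In both cases Lemma 1 gives $|\dot Q_m|\le(1-\mu)^{m/2}$, so
$$\mu^2\Big(1+\sum_m\dot Q_m^2\Big)\le\mu^2+\mu\le2\mu.$$
By (8), the squared coefficients of the errors sum to at most $16d^2s_{\max}$.

Now apply (5) and a union bound over the at most $n2^d$ pairs $(i,J)$. W.h.p. the total outgoing flow of every node is at most $\sqrt nK+O(d\sqrt{s_{\max}(d+\log n)})$. By Theorems 3 and 5, w.h.p. also $X_i(t)\ge\bar x_i-\sqrt{ns_i}K-O(d\sqrt{s_is_{\max}\log n})$. Subtracting the first bound from the second proves the claim. ∎

A union bound extends Theorem 10 to polynomially many rounds, which gives Result II.

## VI. Switching to First Order Balancing

In this section the network is homogeneous and $\bar x=x_{\rm av}\mathbf 1$.

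A *matching round* works as follows (cf. [10], [17]). Every edge is marked independently with probability $1/(4d)$. A marked edge is *matched* if no adjacent edge is marked, so every edge is matched with probability at least $1/(8d)$. The endpoints of a matched edge split their tokens evenly, and an odd token goes to a uniformly random endpoint. Such a round is stateless. It never increases the maximum load or decreases the minimum load.

**Theorem 11.** *On a homogeneous network, run discrete RSOS for a fixed number $T\ge T_0$ of rounds and then switch to matching rounds. After $O(d^6\log^{7/2}n)$ matching rounds, w.h.p. every load is within $5/4$ of $x_{\rm av}$. In particular, the discrepancy is at most $2$.*

The matching rounds may be far too few to mix the graph. They suffice because RSOS leaves all local averages close to $x_{\rm av}$. The telescoping estimate in Lemma 12 follows [17], [5]. The token coupling in Lemma 13 and its negative correlation property are due to [5]. We include proofs of what we use.

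Let $P$ be the matrix that averages over the edges of a matching. It is symmetric and doubly stochastic, and
$$\|f\|^2-\|Pf\|^2=\frac12\sum_{\{i,j\}\text{ matched}}(f_i-f_j)^2.\tag{14}$$
We group the matching rounds into *windows* of $\tau=\lceil Cd^5\log^2n\rceil$ rounds. Let $\Pi=P_\tau\cdots P_1$ be the product of the matrices in one window. The deterministic matrix $\Gamma=\mathbb E[\Pi^T\Pi]$ is symmetric and doubly stochastic.

**Lemma 12.** *Let $\kappa>0$, and let $C$ be sufficiently large in terms of $\kappa$. For every fixed $z\ge0$, we have $\|\Gamma X(T+z)-\bar x\|_\infty\le1/8$ with probability at least $1-n^{-\kappa}$.*

*Proof.* Fix a node $k$ and put $a=\Gamma e_k-\mathbf 1/n$. We first bound $\|a\|$.

Let $f_l=P_l\cdots P_1e_k$, which is a probability vector, and let $\phi_l=\|f_l-\mathbf 1/n\|^2=f_l^T(f_l-\mathbf 1/n)$. The largest entry $h$ of $f_l-\mathbf 1/n$ is at least $\phi_l$. If $h>0$, at most $2/h$ entries of this vector exceed $h/2$. By Lemma 9, the squared differences of $f_l$ over all edges sum to at least $\phi_l^3/8$. Equation (14) and Jensen's inequality give
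$$\mathbb E\phi_{l+1}\le\mathbb E\phi_l-\frac{(\mathbb E\phi_l)^3}{128d}.$$
So $(\mathbb E\phi_l)^{-2}$ grows by at least $1/(64d)$ per round, and $\mathbb E\phi_\tau\le8\sqrt{d/\tau}$. Since $a=\mathbb E[\Pi^T(f_\tau-\mathbf 1/n)]$ and $\Pi^T$ is a contraction,
$$\|a\|^2\le\mathbb E\phi_\tau\le\frac8{\sqrt C\,d^2\log n}.\tag{15}$$

Now condition on the matrices $P_1,\dots,P_z$ of the first $z$ matching rounds. They are independent of $X(T)$. Put $a_z=a$ and $a_{l-1}=P_la_l$. Then
$$(\Gamma X(T+z))_k-x_{\rm av}=a^T(X(T+z)-\bar x)=a_0^T(x(T)-\bar x)+a_0^T(X(T)-x(T))+\Xi,$$
where $\Xi$ collects the rounding errors of the matching rounds.

As $\|a_0\|\le\|a\|\le1$, Theorem 3 bounds the first term by $1/24$ in absolute value. By Lemmas 4 and 6(1), the second term satisfies (5) with $\sigma^2=16d^2\|a\|^2$.

In $\Xi$, an edge $\{i,j\}$ matched in round $l$ contributes $(a_l)_i-(a_l)_j$ times a martingale difference with values in $\{0,\pm1/2\}$. By (14), the squares of these coefficients sum to
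$$2\sum_{l=1}^z\big(\|a_l\|^2-\|a_{l-1}\|^2\big)\le2\|a\|^2.$$
By (5) and (15), the second and third terms each exceed $1/24$ in absolute value with probability at most $2n^{-\Omega(\sqrt C)}$. A union bound over $k$ completes the proof. ∎

Define the excess $\Psi(X)=\sum_i\max\{X_i-\lfloor x_{\rm av}+5/4\rfloor,0\}$.

**Lemma 13.** *Suppose that a window starts from a load vector $X$ with $\|X-\bar x\|_\infty\le D$ and $\|\Gamma X-\bar x\|_\infty\le1/8$. Then the load vector $X'$ at its end satisfies*
$$\mathbb E\,\Psi(X')\le\Big(1-\frac1{8D+10}\Big)\Psi(X).$$

*Proof.* Let $b=\min_iX_i$. Represent node $i$ by a stack of tokens at heights $b+1,\dots,X_i$. Then $\Psi$ counts the tokens of height greater than $x_{\rm av}+5/4$.

On a matched edge we first move tokens from the top of the higher stack to the top of the lower one, until the stacks differ by at most one. Then, independently for each height, we exchange the contents of the two stacks at that height with probability $1/2$. The resulting loads have the correct distribution, and no token gains height.

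Fix the matchings of the window. Consider two distinct tokens that are at nodes $Z_1,Z_2$ before a round with matrix $P$, and at $Z_1',Z_2'$ after it. Given the past, every $f\in\mathbb R^n$ satisfies
$$\mathbb E\big[f_{Z_1'}f_{Z_2'}\big]\le(Pf)_{Z_1}(Pf)_{Z_2}.$$
Indeed, unless the tokens use the same coin, they move independently and equality holds. If they use the same coin, they end at opposite endpoints $i,j$ of one edge, and $f_if_j\le((f_i+f_j)/2)^2$.

Iterate this inequality backwards from $f=e_i$. It shows that two distinct tokens starting at $k$ and $j$ both end at $i$ with probability at most $\Pi_{i,k}\Pi_{i,j}$. Summing over $i$ and averaging over the matchings, they end at the same node with probability at most $\Gamma_{k,j}$.

Let $\chi$ be the final height of a token that starts at $k$. Then $\chi-b$ is positive, and it is at most one plus the number of other tokens at the same final node. Therefore
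$$\mathbb E[\chi-b]\le1+\sum_j\Gamma_{k,j}(X_j-b)\le x_{\rm av}-b+\tfrac98.$$
Since $0\le x_{\rm av}-b\le D$, Markov's inequality gives
$$\Pr\big[\chi>x_{\rm av}+\tfrac54\big]\le\frac{x_{\rm av}-b+9/8}{x_{\rm av}-b+5/4}\le1-\frac1{8D+10}.$$
Only tokens counted by $\Psi(X)$ can be counted by $\Psi(X')$. Summing over these tokens proves the lemma. ∎

*Proof of Theorem 11.* By Theorem 5, w.h.p. $\|X(T)-\bar x\|_\infty\le D$ for a fixed $D=O(d\sqrt{\log n})$ with $D\ge1$. Matching rounds preserve this bound. Consider
$$R=\big\lceil(8D+10)\ln(Dn^{\kappa+1})\big\rceil=O(d\log^{3/2}n)$$
windows. Let $\mathcal G_r$ be the event that each of the first $r$ windows starts from a vector satisfying the hypotheses of Lemma 13. Since $R$ is polynomial in $n$, Lemma 12 and a union bound show that $\mathcal G_R$ holds w.h.p.

Let $\Psi_r$ be the excess after $r$ windows. The event $\mathcal G_r$ is determined at the start of window $r$, so Lemma 13 gives
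$$\mathbb E[\Psi_r\mathbf 1_{\mathcal G_r}]\le\Big(1-\frac1{8D+10}\Big)\mathbb E[\Psi_{r-1}\mathbf 1_{\mathcal G_r}].$$
The events $\mathcal G_r$ are decreasing, and $\Psi_0\le nD$ on $\mathcal G_1$. Hence
$$\mathbb E[\Psi_R\mathbf 1_{\mathcal G_R}]\le nD\,e^{-R/(8D+10)}\le n^{-\kappa}.$$
As $\Psi_R$ is a nonnegative integer, it is zero w.h.p. Thus no load exceeds $x_{\rm av}+5/4$.

The negated loads also evolve by matching rounds, and the hypotheses of Lemma 13 are invariant under negation. The same argument therefore shows that no load is below $x_{\rm av}-5/4$. The number of matching rounds is $R\tau=O(d^6\log^{7/2}n)$. ∎

## VII. Conclusion

A stateless second order scheme can converge at the accelerated rate while its deviation is bounded in terms of the degree, the speeds, and $\log n$ alone. The scheme keeps its momentum integral and rounds values at the nodes, so that errors enter the loads only through the Laplacian.

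Several questions remain. Our dependence on $d$ is weaker than the bound $O(\sqrt{d\log n})$ known for first order schemes, and we do not know whether a stateless accelerated scheme can attain that bound in every round. We also do not know whether the restarts, and with them the clock, can be avoided. Finally, we have not optimized the additive term in Theorem 11. Removing it would give discrepancy $2$ at the accelerated rate on every homogeneous network.
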